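\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax batch size schedules and an exact joint scaling law\\ for convex losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Bu and Xu derived a batch size schedule by minimizing a continuous approximation
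of an upper bound on the loss of SGD. We solve the scheduling problem for the
worst-case loss itself, at every finite horizon. For any prescribed learning rates,
we find the schedule that is minimax, up to integer rounding, among all adaptive
batch size rules. We then let the optimizer vary as well. For a convex $G$-Lipschitz
loss with initial distance $D$ and per-example gradient variance $X$, the best
worst-case excess loss achievable with $T$ mini-batches and $K$ examples is exactly
\[
DG\Big(1+\frac{1}{1/T+X/(G^2K)}\Big)^{-1/2}
\]
whenever $T$ divides $K$. The lower bound holds for every randomized optimizer, even
one that sees each per-example gradient and chooses its batch sizes adaptively. Hence
the hyperbolic trade-off between steps and data proposed by McCandlish et al.\ is the
exact minimax frontier of this problem class.
\end{abstract}

\section{Introduction}
A training run spends two resources, sequential steps and examples, and the batch
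size schedule decides how the examples are divided among the steps. McCandlish et
al.\ \cite{mccandlish} used a local quadratic model and experiments to argue that the
two resources trade off along a hyperbola, whose scale is a critical batch size.

On the side of the learning rate, convex theory is now quite precise. Zamani and
Glineur \cite{zg} found the exact last-iterate error of the noiseless subgradient
method with constant steps. They also showed that linear decay attains the lower bound
$DG/\sqrt{T+1}$ of Drori and Teboulle \cite{dt}. Stochastic upper bounds followed
\cite{defazio,liuzhou}, and they resemble the loss curves of language models
\cite{schaipp}. For constant steps, the stochastic worst case is known up to constant
factors \cite{beretta}. For smooth losses and sufficiently short steps, it is known
exactly for SGD \cite{grimmer} and for proximal SGD with time-varying variance
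\cite{condat}. Those formulas concern a fixed update rule and do not cover non-smooth
losses accessed through subgradients. The classical lower bounds for arbitrary
stochastic optimizers \cite{ny,agarwal} hold up to constant factors.

On the side of the batch size, schedules have been optimized in power-law regression
models \cite{bordelon,wang,chen}. Shen and Li \cite{shenli} showed that, on quadratics
with additive noise, adaptive batching has the same minimax value as randomized
planning. For general convex losses, the main theorem of Li, Bu and Xu
\cite[Theorem~3]{lbx} assigns to learning rates $\eta_t$ and a budget of $K$ examples
the schedule
\begin{equation}\label{eq:lbx}
B^{\rm LBX}_t=\frac K2\,\frac{\eta_t}{\sqrt{\int_0^T\eta_k\,dk\int_t^T\eta_k\,dk}} .
\end{equation}
This minimizes an integral version of the upper bound of \cite{defazio}. For the usual
decaying learning rates the predicted gain is a modest constant factor. Neither an
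upper bound alone nor a lower bound with an unspecified constant can certify a gain of
that size. We therefore ask:
\begin{center}
\textbf{What is the smallest loss that any use of $T$ steps and $K$ examples can
guarantee?}
\end{center}
We answer this twice: for SGD with prescribed learning rates, and for arbitrary
optimizers. The upper bounds use the known technique of \cite{zg}. The new work is in
the lower bounds, which must lose no constant and must withstand every way of spending
the budget.

\paragraph{Contributions:}
\begin{enumerate}
\item \textbf{Minimax batch size schedule.} For every positive learning rate sequence,
Theorem~\ref{thm:batch} gives the optimal allocation and its loss through a scalar
minimization. No adaptive rule does better, even if it knows the problem and meets the
budget only in expectation.
\item \textbf{Range of validity of \eqref{eq:lbx}.} Under $1/\sqrt T$ scaling the
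minimax schedule approaches \eqref{eq:lbx}, and its loss is asymptotically half the
bound in \cite{lbx}. At a finite horizon it depends on the peak learning rate
(Corollary~\ref{cor:compare}).
\item \textbf{Exact joint scaling law.} Theorem~\ref{thm:joint}, our strongest result,
determines the minimax loss over all optimizers and all adaptive integer batch sizes,
under any finite budget. To our knowledge this value was previously known only up to
constant factors when $X>0$, even for batch size one.
\end{enumerate}

\section{Worst-case loss from learning rate and batch size sequences}
Fix $D,G,X>0$. A \emph{problem} consists of a convex $G$-Lipschitz loss
$L:\R^d\to\R$, a starting point $\w_1$ within distance $D$ of a minimizer $\w_*$, and
a measurable per-example gradient $\g(\w;\xi)$ such that, for every $\w$,
\begin{equation}\label{eq:oracle}
\E_\xi\,\g(\w;\xi)\in\partial L(\w),\qquad
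\operatorname{tr}\operatorname{Cov}_\xi\,\g(\w;\xi)\le X .
\end{equation}
The dimension $d$ is arbitrary. SGD performs $\w_{t+1}=\w_t-\eta_t\g_t$ for
$1\le t\le T$, where $\eta_t>0$ and $\g_t$ averages $\g(\w_t;\xi)$ over $B_t\ge1$
fresh i.i.d.\ examples. For fixed batch sizes this gives
$\E\|\g_t\|^2\le G^2+X/B_t$, the condition used in \cite{lbx}.

The \emph{risk} of a method is the supremum of $\E L(\w_{T+1})-L_*$ over all problems,
where $L_*=L(\w_*)$. An \emph{adaptive batch rule} chooses the integer $B_t$ before
batch $t$ is drawn. It may use the past, private randomness and full knowledge of the
problem.

\subsection{From schedules to an upper bound}
Write $S_t=\sum_{k>t}\eta_k$. Given a scalar $s>0$, define
\begin{equation}\label{eq:s}
s_T=s,\qquad a_t=\eta_t/s_t,\qquad s_{t-1}=s_t+a_t\qquad(t=T,\dots,1).
\end{equation}
Squaring and summing gives
\begin{equation}\label{eq:square}
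s_t^2=2S_t+s^2+\sum_{k>t}a_k^2 .
\end{equation}
For $B\in(0,\infty)^T$ put
\[
\Phi(s,B)=\frac{D^2}{2s_0^2}+\frac{G^2s^2}{2}
+\frac12\sum_{t=1}^Ta_t^2\Big(G^2+\frac X{B_t}\Big).
\]

\begin{theorem}\label{thm:upper}
For every $s>0$, SGD with fixed batch sizes $B$ has risk at most $\Phi(s,B)$.
\end{theorem}
This is the argument of \cite[Lemma~2.1]{zg}, taken in expectation as in
\cite{liuzhou}. Appendix~\ref{app:upper} gives the short proof.

\subsection{One hard problem for all batch size rules}
To compare batch rules, we need to know how a problem designed against one schedule
behaves under all the others.

\begin{lemma}\label{lem:hard}
Let $\bar B\in(0,\infty)^T$, let $s$ minimize $\Phi(\cdot,\bar B)$, and put
$\sigma_t=\sqrt{X/\bar B_t}$. For each integer $n\ge1$ there is a problem in dimension
$1+T(n+1)$ on which SGD with any adaptive batch rule satisfies
\[
\E L(\w_{T+1})-L_*\ \ge\ \Phi(s,\bar B)+\sum_{t=1}^Ta_t^2\sigma_t
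\Big[\Big(1-\frac1n\Big)\E\sqrt{X/B_t}-\sigma_t\Big].
\]
\end{lemma}
The proof is in Appendix~\ref{app:hard}. A minimizer exists because $\Phi$ diverges as
$s\to0$ and as $s\to\infty$. Taking $B=\bar B$ and $n\to\infty$ shows that a fixed
integer schedule has risk exactly $\min_s\Phi(s,B)$.

\section{Minimax batch size schedule}
\subsection{Data-optimal schedule at a finite horizon}
Since $\sum_ta_t=s_0-s$, Cauchy--Schwarz shows that $\Phi(s,\cdot)$ is minimized under
$\sum_tB_t\le K$ by $B_t\propto a_t$. By \eqref{eq:square}, the minimum is
\begin{equation}\label{eq:psi}
\Psi(s)=\frac{D^2}{2s_0^2}+\frac{G^2}{2}\big(s_0^2-2S_0\big)+\frac{X}{2K}(s_0-s)^2 .
\end{equation}

\begin{theorem}\label{thm:batch}
Fix any positive learning rates and a budget $K\ge T$. The function $\Psi$ has a
unique minimizer $s^\star$. With \eqref{eq:s} evaluated at $s^\star$, put
\begin{equation}\label{eq:Bstar}
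R^\star=\Psi(s^\star),\qquad B_t^\star=K\,\frac{s_{t-1}-s_t}{s_0-s_T}.
\end{equation}
\begin{enumerate}
\item[(i)] For each $n\ge1$ there is a single problem on which every adaptive batch
rule with $\E\sum_tB_t\le K$ has expected excess loss at least $(1-2/n)R^\star$. Thus
every such rule has risk at least $R^\star$.
\item[(ii)] The schedule $\lceil B_t^\star\rceil$ uses fewer than $K+T$ examples and
has risk at most $R^\star$. If $B^\star$ is integral, it is exactly minimax, and no
other fixed schedule within the budget is minimax.
\item[(iii)] If $K$ and $m\ge1$ are integers and all $B_t^\star\ge m$, a random
rounding of $B^\star$ uses exactly $K$ examples and has risk at most
$(1+\frac1{4m^2})R^\star$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:batch}. It also shows that $s^\star$ can be found by
minimizing a strictly convex function of one variable.

\subsection{Comparison with the continuous schedule}
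The schedule \eqref{eq:lbx} reserves the fraction
$(\int_t^T\eta_k\,dk/\int_0^T\eta_k\,dk)^{1/2}$ of the data for the steps after $t$.
Its discrete form reserves $\sqrt{S_t/S_0}$.

\begin{corollary}\label{cor:compare}
\begin{enumerate}
\item[(i)] For every $t$,
$\big|\frac1K\sum_{k>t}B_k^\star-\sqrt{S_t/S_0}\big|\le\sqrt{R^\star/(G^2S_0)}$.
\item[(ii)] Let $h$ be Lipschitz on $[0,1]$ and positive on $(0,1)$, with $h(1)=0$,
and put $H(x)=\int_x^1h$. If $\eta_t=T^{-1/2}h(\frac t{T+1})$ and $K=B_{\rm avg}T$,
then
\begin{equation}\label{eq:limit}
\lim_{T\to\infty}\sqrt T\,R^\star=\frac{D^2}{4H(0)}
+\frac{G^2}{4}\int_0^1\frac{h^2}{H}+\frac{XH(0)}{B_{\rm avg}} .
\end{equation}
\item[(iii)] If the peak learning rate tends to zero with the shape fixed, then
$B_t^\star\to K\eta_t/S_0$. For $T\ge2$ and every shape, $B^\star$ depends on the peak
learning rate.
\end{enumerate}
\end{corollary}
The proof is in Appendix~\ref{app:compare}. In the setting of (ii), the error in (i)
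is $O(T^{-1/2})$, so \eqref{eq:lbx} is the correct limiting allocation. The right side
of \eqref{eq:limit} is exactly half of the corresponding expression in
\cite[Section~3.2]{lbx}. By (iii), the independence from the peak learning rate found
there holds for the worst-case loss only in the limit.

Optimizing the scale of $h$ in \eqref{eq:limit} gives
\begin{equation}\label{eq:tuned}
R^\star\sim D\sqrt{C_h\frac{G^2}{T}+\frac XK},\qquad
C_h=\frac1{4H(0)}\int_0^1\frac{h^2}{H}.
\end{equation}
Table~\ref{tab:shape} lists $C_h$ for common shapes.

\begin{table}[ht]
\centering
\caption{The shape constant in \eqref{eq:tuned}, from the integrals evaluated in
\cite{lbx}.}\label{tab:shape}
\smallskip
\begin{tabular}{c|c|c|c}
\hline
learning rate & linear & cosine & constant until $cT$, then linear (WSD)\\\hline
$C_h$ & $1$ & $\approx1.061$ & $\big(1+\frac12\ln\frac{1+c}{1-c}\big)/(1+c)$\\\hline
\end{tabular}
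\end{table}

\section{An exact joint scaling law for all optimizers}
\subsection{Optimal learning rate, batch size and optimizer}
We now drop the SGD update. In each of $T$ rounds, an \emph{optimizer} picks a point
$\w_t$ and a batch size $B_t$. It then observes $L(\w_t)$ and the $B_t$ individual
gradients $\g(\w_t;\xi)$ of fresh examples. At the end it outputs any point
$\w_{T+1}$. It knows $D,G,X,d$ and the starting point, and its choices are arbitrary
measurable functions of its observations and a random seed. This includes momentum,
averaging, weight decay, Adam, Muon and per-example clipping.

A \emph{budget} is a finite nonempty set $\mathcal B\subset\{1,2,\dots\}^T$ that must
contain $(B_1,\dots,B_T)$ on every run. It can encode a data limit, a memory cap or a
general cost $\sum_tf(B_t)\le K$. Put
\[
\beta=\frac X{G^2},\qquad p(b)=\frac b{b+\beta}.
\]

\begin{theorem}\label{thm:joint}
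Let $P=\max_{B\in\mathcal B}\sum_{t=1}^Tp(B_t)$. The minimum risk over all optimizers
with budget $\mathcal B$ equals
\[
\frac{DG}{\sqrt{1+P}} .
\]
It is attained by the last iterate of SGD, with any fixed maximizing schedule $B$ and
\begin{equation}\label{eq:eta}
\eta_t=\frac{D}{G(1+P)^{3/2}}\;p(B_t)\Big(1+\sum_{k>t}p(B_k)\Big).
\end{equation}
\end{theorem}
Thus a batch of $b$ examples is worth exactly $p(b)$ noiseless steps. As $X\to0$, the
value tends to the deterministic one of \cite{dt}. The rates \eqref{eq:eta} have the
form of the refined schedules of Defazio et al.\ \cite{defazio}, which weight each
step by its inverse squared gradient norm. What is new is that no optimizer can
improve on them.

The proof is in Appendix~\ref{app:joint}. Its main difficulty is that the loss must be
fixed before the examples are drawn, while the optimizer can revisit earlier points
and average away their noise. We give the loss one piece for each possible history,
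with slope orthogonal to every gradient in that history. A tensor product makes these
pieces compatible: for a query in the span of the observed gradients, a piece made for
a history that did not occur is an average of pieces made for parts of the true one.

\subsection{The frontier between steps and data}
\begin{corollary}\label{cor:frontier}
Let $0<\varepsilon<DG$, $T_{\min}=D^2G^2/\varepsilon^2-1$ and
$K_{\min}=\beta T_{\min}$. An optimizer with $T$ rounds and at most $K$ examples can
have risk at most $\varepsilon$ only if
\[
\frac{T_{\min}}T+\frac{K_{\min}}K\le1 .
\]
When $T$ divides $K$, this condition is also sufficient, and the minimum risk is
$DG\big(1+(1/T+\beta/K)^{-1}\big)^{-1/2}$.
\end{corollary}
\begin{proof}
Since $p$ is increasing and concave, $P\le Tp(K/T)=(1/T+\beta/K)^{-1}$, with equality
when $T$ divides $K$. Apply Theorem~\ref{thm:joint}.
\end{proof}
The boundary is $(T/T_{\min}-1)(K/K_{\min}-1)=1$, the hyperbola of \cite{mccandlish},
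with critical batch size $X/G^2$. The factor $p(B_t)$ in \eqref{eq:eta} is also their
rule for scaling the learning rate with the batch size.

The corollary identifies what batch size scheduling achieves in the worst case. As
$T\to\infty$ with $K/T$ fixed, the lower bound is asymptotic to $D\sqrt{G^2/T+X/K}$.
By \eqref{eq:tuned}, scheduling makes the noise term optimal for every admissible
learning rate shape, and only the factor $C_h$ remains. If the shape is free, a static
batch with linear decay is exactly optimal when $T$ divides $K$. By strict concavity
of $p$, every other fixed schedule is then strictly worse, whichever optimizer uses it.

\section{Conclusion}
We determined the minimax batch size schedule for prescribed learning rates, up to
rounding, and the exact minimax loss when the optimizer is free. These are worst-case
statements over convex losses in unrestricted dimension, and the problem behind
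Theorem~\ref{thm:joint} has extremely large dimension. The per-example gradients need
only satisfy \eqref{eq:oracle}; they need not come from convex per-example losses.
Smaller losses may be achievable in fixed dimension, under more structure, or with
several query points per round. We make no empirical claim about neural networks.

\begin{thebibliography}{99}\small
\bibitem{agarwal} A.~Agarwal, P.~Bartlett, P.~Ravikumar, M.~Wainwright.
Information-theoretic lower bounds on the oracle complexity of stochastic convex
optimization. arXiv:1009.0571.
\bibitem{beretta} G.~Beretta, T.~Cesari, R.~Colomboni, A.~Paudice. Sharp last-iterate
bounds for the stochastic subgradient method. arXiv:2611.27922.
\bibitem{bordelon} B.~Bordelon, F.~Mori. Theory of optimal learning rate schedules and
scaling laws for a random feature model. arXiv:2602.04774.
\bibitem{chen} Z.~Chen, Z.~Zhou, D.-X.~Zhou. Scaling laws for dynamic mini-batch SGD
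in sketched linear regression. arXiv:2605.24316.
\bibitem{condat} L.~Condat, P.~Richt\'arik. Exact last-iterate bounds and optimal
stepsizes for proximal stochastic gradient descent. arXiv:2611.32428.
\bibitem{defazio} A.~Defazio, A.~Cutkosky, H.~Mehta, K.~Mishchenko. Optimal linear
decay learning rate schedules and further refinements. arXiv:2310.07831.
\bibitem{dt} Y.~Drori, M.~Teboulle. An optimal variant of Kelley's cutting-plane
method. \emph{Mathematical Programming} 160, 2016.
\bibitem{grimmer} B.~Grimmer, Q.~Shen. Exact theory and optimal stepsizes for
stochastic gradient descent in smooth convex minimization. arXiv:2610.42048.
\bibitem{harvey} N.~Harvey, C.~Liaw, Y.~Plan, S.~Randhawa. Tight analyses for
non-smooth stochastic gradient descent. \emph{COLT}, 2019.
\bibitem{lbx} J.~Li, Z.~Bu, S.~Xu. Towards joint scaling laws with optimal batch size
schedules. arXiv:2607.27731.
\bibitem{liuzhou} Z.~Liu, Z.~Zhou. Revisiting the last-iterate convergence of
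stochastic gradient methods. arXiv:2312.08531.
\bibitem{mccandlish} S.~McCandlish, J.~Kaplan, D.~Amodei, OpenAI Dota Team. An
empirical model of large-batch training. arXiv:1812.06162.
\bibitem{ny} A.~Nemirovsky, D.~Yudin. \emph{Problem Complexity and Method Efficiency
in Optimization}. Wiley, 1983.
\bibitem{schaipp} F.~Schaipp, A.~H\"agele, A.~Taylor, U.~Simsekli, F.~Bach. The
surprising agreement between convex optimization theory and learning-rate scheduling
for large model training. \emph{ICML}, 2025.
\bibitem{shenli} J.~Shen, X.~Li. Minimax limits of adaptive averaging and batching in
SGD. arXiv:2612.34814.
\bibitem{wang} J.~Wang et al. Fast catch-up, late switching: optimal batch size
scheduling via functional scaling laws. arXiv:2602.14208.
\bibitem{ws} B.~Woodworth, N.~Srebro. Tight complexity bounds for optimizing composite
objectives. \emph{NeurIPS}, 2016.
\bibitem{zg} M.~Zamani, F.~Glineur. Exact convergence rate of the last iterate in
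subgradient methods. \emph{SIAM Journal on Optimization} 35(3), 2025. Numbering
follows arXiv:2307.11134.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}
Put $\y_0=\w_*$, $\y_t=(s_t\y_{t-1}+a_t\w_t)/s_{t-1}$ and
$\bu_t=(\w_t-\y_{t-1})/s_{t-1}$. Then $\w_t-\y_t=s_t\bu_t$ and
$\bu_{t+1}=\bu_t-a_t\g_t$. Let $\bar\g_t\in\partial L(\w_t)$ be the conditional mean
of $\g_t$ given the past. Using convexity twice,
\[
s_t\big(L(\y_t)-L(\y_{t-1})\big)\le a_t\big(L(\w_t)-L(\y_t)\big)
\le a_ts_t\ip{\bar\g_t}{\bu_t}.
\]
Since $\bu_t$ is determined by the past, it follows that
\[
\E\big[L(\y_t)-L(\y_{t-1})\big]\le
\tfrac12\E\big[\|\bu_t\|^2-\|\bu_{t+1}\|^2\big]+\tfrac12a_t^2(G^2+X/B_t).
\]
Also $L(\w_{T+1})-L(\y_T)\le Gs\|\bu_{T+1}\|\le\frac12G^2s^2+\frac12\|\bu_{T+1}\|^2$.
Add these inequalities and use $\|\bu_1\|\le D/s_0$.
\end{proof}

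\subsection{Lemma~\ref{lem:hard}}\label{app:hard}
The construction combines a chain of pieces, as in \cite{harvey,zg}, with a separate
noise block for each step, as in \cite{grimmer,condat}. Spreading noise over many
coordinates to handle adaptive batching also appears in \cite{shenli}.

\begin{proof}
\emph{Step 1: consequences of minimality.} By \eqref{eq:square},
\begin{equation}\label{eq:phi2}
\Phi(s,\bar B)=\frac{D^2}{2s_0^2}+\frac{G^2s_0^2}2-G^2S_0
+\sum_{t=1}^T\frac{\sigma_t^2\eta_t^2}{2s_t^2}.
\end{equation}
Put $s_0'=s_0$, and let $s_t'$ be the larger root of $x+\eta_t/x=s_{t-1}'$.
Inductively $s_{t-1}'\ge s_{t-1}\ge2\sqrt{\eta_t}$, so this root exists and
$s_t'\ge s_t$. If any of these inequalities were strict, \eqref{eq:phi2} would give
$\Phi(s_T',\bar B)<\Phi(s,\bar B)$. Hence each $s_t$ is the larger root, and
$\theta_t:=\eta_t/s_t^2\le1$.

Let $\mu=D/s_0^2$, and define
\[
\rho_1=G^2-\mu^2,\qquad\rho_{t+1}=\rho_t-\theta_t^2(\rho_t+\sigma_t^2).
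\]
Let $F_t$ be the right side of \eqref{eq:phi2} with the sum stopped at $t$, regarded
as a function of $s_t$. Then $F_0'=s_0\rho_1$. Since $s_{t-1}=s_t(1+\theta_t)$ and
$ds_{t-1}/ds_t=1-\theta_t$, induction gives
\[
F_t'=s_t(1-\theta_t^2)\rho_t-s_t\theta_t^2\sigma_t^2=s_t\rho_{t+1}.
\]
Minimality gives $\rho_{T+1}=0$. Backward induction in
$(1-\theta_t^2)\rho_t=\rho_{t+1}+\theta_t^2\sigma_t^2$ now yields
\begin{equation}\label{eq:positive}
\theta_t<1\quad\text{and}\quad\rho_t>0\qquad(1\le t\le T).
\end{equation}
Put $r_t=\sqrt{\rho_t}$, $d_0=\mu^2$ and $d_k=\theta_k^2(\rho_k+\sigma_k^2)$. Then
\begin{equation}\label{eq:dsum}
\sum_{0\le k<j}d_k=G^2-\rho_j\qquad(1\le j\le T+1).
\end{equation}

\emph{Step 2: the problem.} Write $\w=(x_0,x_1,\z_1,\dots,x_T,\z_T)$ with $x_k\in\R$
and $\z_k\in\R^n$. For $1\le j\le T+1$ let
\[
\ell_j(\w)=\mu x_0+\sum_{1\le k<j}\theta_k\big(r_kx_k+\sigma_k\|\z_k\|\big)-r_jx_j,
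\]
omitting the last term for $j=T+1$. Each $\ell_j$ is convex, and is $G$-Lipschitz by
\eqref{eq:dsum}. Let $L=\max\{0,\ell_1,\dots,\ell_{T+1}\}$, $\w_*=0$ and
$\w_1=(D,0,\dots,0)$.

Where $L=0$, the per-example gradient is zero. Elsewhere, select the least $j$ with
$\ell_j(\w)=L(\w)$ and return a fixed subgradient of $\ell_j$ at $\w$. If $j\le T$,
add in block $\z_j$ a uniformly random element of
$\{\pm\sqrt X\e_1,\dots,\pm\sqrt X\e_n\}$. This satisfies \eqref{eq:oracle}.

\emph{Step 3: the trajectory.} We claim that piece $t$ is selected at step $t$,
whatever the batches are. Suppose that this holds before step $t$. At $\w_t$ the
coordinates $x_k,\z_k$ with $k\ge t$ vanish, and
\[
x_0=\mu\Big(s_0^2-\sum_{i<t}\eta_i\Big),\qquad
x_k=\theta_kr_k\Big(s_k^2-\sum_{k<i<t}\eta_i\Big)\quad(1\le k<t).
\]
These numbers are positive by \eqref{eq:square} and \eqref{eq:positive}. Thus
$\ell_j=\ell_t>0$ for $j\ge t$, and $\ell_t-\ell_j\ge r_jx_j>0$ for $j<t$. The claim
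follows.

Let $\bm\zeta_k$ be the averaged noise of batch $k$, and put $A_k=s_k^2-S_k$. Step $k$
sets $\z_k=-\eta_k\bm\zeta_k$, and each later step $i$ moves $\z_k$ by at most
$\eta_i\theta_k\sigma_k$. Hence at $\w_{T+1}$,
\[
x_0=\mu A_0,\qquad x_k=\theta_kr_kA_k,\qquad
\|\z_k\|\ge\theta_k\sigma_kA_k+\eta_k(\|\bm\zeta_k\|-\sigma_k).
\]
Using $L\ge\ell_{T+1}$ and $\theta_k\eta_k=a_k^2$, we get on every run
\begin{equation}\label{eq:path}
L(\w_{T+1})\ge\sum_{k=0}^Td_kA_k+\sum_{k=1}^Ta_k^2\sigma_k(\|\bm\zeta_k\|-\sigma_k).
\end{equation}
By \eqref{eq:square}, $2A_k=s_k^2+s^2+\sum_{i>k}a_i^2$. Together with
\eqref{eq:dsum}, this gives
\[
2\sum_{k=0}^Td_kA_k=\frac{D^2}{s_0^2}+\sum_{k=1}^Ta_k^2(\rho_k+\sigma_k^2)+G^2s^2
+\sum_{i=1}^Ta_i^2(G^2-\rho_i)=2\Phi(s,\bar B).
\]

\emph{Step 4: the noise norm.} A sum $Y$ of $b$ independent uniform signed basis
vectors of $\R^n$ has $\E\|Y\|^2=b$ and $\E\|Y\|^4=b^2+2b(b-1)/n$. H\"older's
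inequality gives
\[
\E\|Y\|\ge\frac{(\E\|Y\|^2)^{3/2}}{(\E\|Y\|^4)^{1/2}}
\ge\sqrt{\frac b{1+2/n}}\ge\Big(1-\frac1n\Big)\sqrt b .
\]
Since $B_k$ is chosen before its batch is drawn,
$\E\|\bm\zeta_k\|\ge(1-1/n)\E\sqrt{X/B_k}$. Take expectations in \eqref{eq:path}.
\end{proof}

\subsection{Theorem~\ref{thm:batch}}\label{app:batch}
\begin{proof}
We have $\Psi(s)\ge\frac12G^2(s^2+\eta_T^2/s^2)$, so a minimizer $s^\star$ exists.
With $B^\star$ as in \eqref{eq:Bstar}, it also minimizes $\Phi(\cdot,B^\star)$,
because
\[
\Phi(s,B^\star)\ge\Psi(s)\ge\Psi(s^\star)=\Phi(s^\star,B^\star).
\]
By Step 1 of Appendix~\ref{app:hard}, every minimizer therefore lies on the branch
$s_t=\frac12\big(s_{t-1}+\sqrt{s_{t-1}^2-4\eta_t}\big)$. Each of these maps is
increasing and concave. On this branch $s_0$ ranges over a half-line, and $s_0-s_T$ is
a positive convex function of $s_0$. So \eqref{eq:psi} is strictly convex in $s_0$
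there, and the minimizer is unique.

(i) Apply Lemma~\ref{lem:hard} with $\bar B=B^\star$. Here
$a_t^2\sigma_t^2=cB_t^\star$, where $c=X(s_0-s_T)^2/K^2$ satisfies $cK\le2R^\star$.
The tangent inequality $x^{-1/2}\ge\frac32-\frac x2$ gives
\[
\sum_ta_t^2\sigma_t\E\sqrt{X/B_t}=c\sum_tB_t^\star\,\E\sqrt{B_t^\star/B_t}
\ge c\Big(\frac32K-\frac12\E\sum_tB_t\Big)\ge cK .
\]
The expected excess loss is thus at least $R^\star-cK/n\ge(1-2/n)R^\star$.

(ii) The upper bound follows from Theorem~\ref{thm:upper}, since $\Phi$ decreases in
each $B_t$. For a fixed schedule $B\ne B^\star$ within the budget, some tangent
inequality above is strict. Letting $n\to\infty$ shows that its risk exceeds
$R^\star$.

(iii) We use standard systematic rounding (compare \cite{shenli}). Let
$C_t=\sum_{k\le t}B_k^\star$, draw $u$ uniformly from $[0,1)$, and put
$B_t=\lfloor C_t+u\rfloor-\lfloor C_{t-1}+u\rfloor$. These integers sum to $K$. Write
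$B_t^\star=j+f$, with $j\ge m$ an integer and $0\le f<1$. Then $B_t\in\{j,j+1\}$ has
mean $j+f$, so
\[
B_t^\star\,\E[1/B_t]=1+\frac{f(1-f)}{j(j+1)}\le1+\frac1{4m^2}.
\]
Apply Theorem~\ref{thm:upper} at $s^\star$ conditionally on $u$, and average.
\end{proof}

\subsection{Corollary~\ref{cor:compare}}\label{app:compare}
\begin{proof}
By \eqref{eq:square} and \eqref{eq:psi}, for every $s$ and $t$,
\begin{equation}\label{eq:sandwich}
0\le s_t^2-2S_t\le2\Psi(s)/G^2 .
\end{equation}

(i) Put $\epsilon=\sqrt{R^\star/(G^2S_0)}$. At $s^\star$, \eqref{eq:sandwich} gives
$s_t/\sqrt{2S_0}=\sqrt{S_t/S_0}+e_t$ with $e_t\in[0,\epsilon]$. The fraction of data
after step $t$ is $F=(s_t-s_T)/(s_0-s_T)\in[0,1]$. It satisfies
\[
F-\sqrt{S_t/S_0}=e_t-Fe_0-(1-F)e_T\in[-\epsilon,\epsilon].
\]

(ii) Put $\eta_{T+1}=0$ and $\kappa=\operatorname{Lip}(h)T^{-3/2}$, so that
$|\eta_k-\eta_{k+1}|\le\kappa$. Telescoping $\eta_k^2-\eta_{k+1}^2$ gives
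$\eta_t^2\le\kappa(\eta_t+2S_t)$, and hence $\eta_t^2\le\kappa^2+4\kappa S_t$. At
$s=\sqrt\kappa$ we get $a_t^2\le\eta_t^2/(\kappa+2S_t)\le2\kappa$. Since
$S_0\sim H(0)\sqrt T$, this implies $R^\star\le\Psi(\sqrt\kappa)=O(T^{-1/2})$.

For both $s=\sqrt\kappa$ and $s=s^\star$, \eqref{eq:sandwich} now gives
$s_t^2=2S_t+O(T^{-1/2})$, uniformly in $t$. Thus the first and last terms of
$\sqrt T\,\Psi(s)$ converge to the first and last terms of \eqref{eq:limit}. The
middle term is $\frac12G^2\sqrt T(s^2+\sum_ta_t^2)$, and
$T^{3/2}a_{\lceil xT\rceil}^2\to h(x)^2/(2H(x))$ for $0<x<1$. Bounded convergence at
$s=\sqrt\kappa$ gives the upper limit. Fatou's lemma at $s=s^\star$ gives the lower
limit.

(iii) By \eqref{eq:positive}, $s_0^2>D/G$ and $a_t<\sqrt{\eta_t}$ at $s^\star$. So
$s_t/s_0\to1$ as the peak tends to zero, and $B_t^\star\propto\eta_t/s_t$ tends to
$K\eta_t/S_0$. For $T\ge2$ it never equals this limit, because $s_t$ is strictly
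decreasing in $t$.
\end{proof}

\subsection{Theorem~\ref{thm:joint}}\label{app:joint}
\begin{proof}[Proof of the upper bound]
Take $s^2=D/(G(1+P)^{3/2})$. With the rates \eqref{eq:eta}, recursion \eqref{eq:s}
gives $a_t=s\,p(B_t)$ and $s_t=s(1+\sum_{k>t}p(B_k))$. Since $G^2+X/B_t=G^2/p(B_t)$,
Theorem~\ref{thm:upper} bounds the risk by
\[
\frac{D^2}{2s^2(1+P)^2}+\frac{G^2s^2(1+P)}2=\frac{DG}{\sqrt{1+P}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound]
Fix an optimizer. Put $\mu=G/\sqrt{1+P}$, and fix an integer $n\ge\beta$ and
$\delta\in(0,\mu)$. An example will be a uniform index in $[n]=\{1,\dots,n\}$.

\medskip\noindent\emph{Step 1: one tensor factor.}
Given $q\in(0,1]$, take an orthonormal basis $\bo,\e_0,\dots,\e_n$ of $\R^{n+2}$. For
$i\in[n]$ and $A\subseteq[n]$, set
\[
\bv_i=\bo+\sqrt{1/q-1}\,\e_0+\sqrt{\beta/q}\,\e_i,\qquad
\bphi_A=\frac{\bo-\frac q{|A|+\beta}\sum_{i\in A}\bv_i}{1-q\,p(|A|)} .
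\]
Then $\bphi_\emptyset=\bo$, $\ip{\bv_i}{\bo}=1$ and
$\ip{\bv_i}{\bv_j}=(1+\beta\mathbf 1_{i=j})/q$. It follows that
\begin{equation}\label{eq:factor}
\ip{\bphi_A}{\bo}=1,\qquad\|\bphi_A\|^2=\frac1{1-q\,p(|A|)},\qquad
\ip{\bphi_A}{\bv_i}=\begin{cases}0,&i\in A,\\ c_{|A|},&i\notin A,\end{cases}
\end{equation}
where $c_m=(1-p(m))/(1-q\,p(m))$. For $0\le m\le n$, the numbers $c_m$ are
nonincreasing and lie in $[\lambda_0,1]$, where $\lambda_0=\beta/(n+\beta)$.

For $C\subseteq[n]$, let $\Pi_C$ be the orthogonal projection onto
$\operatorname{span}\{\bo,\bv_i:i\in C\}$. The key identity is
\begin{equation}\label{eq:projection}
\Pi_C\bphi_A=\lambda\bphi_{A\cap C}+(1-\lambda)\bphi_C,\qquad
\lambda=\frac{c_{|A|}}{c_{|A\cap C|}}\in[\lambda_0,1].
\end{equation}
Indeed, the right side lies in that span. By \eqref{eq:factor}, it has the same inner
products as $\bphi_A$ with $\bo$ and with every $\bv_i$, $i\in C$. Note that
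$\lambda=1$ if $A\subseteq C$.

We also need, for $m,b\ge0$,
\begin{equation}\label{eq:submult}
1-q\,p(m+b)\ge\big(1-q\,p(m)\big)\big(1-q\,p(b)\big).
\end{equation}
This is equivalent to $p(m+b)\le p(m)+p(b)-q\,p(m)p(b)$, so it suffices to check
$q=1$. In that case it reads $(m+\beta)(b+\beta)\ge\beta(m+b+\beta)$, which is true.

\medskip\noindent\emph{Step 2: a node for every history.}
We build a finite set of nodes, each carrying a number $q_\omega\in(0,1]$. A
\emph{record} on a set of nodes is a family $I=(I_\omega)$ of subsets of $[n]$, taken
to be empty at all other nodes. Inclusion and intersection of records are nodewise.
Put $|I|=\sum_\omega|I_\omega|$ and
\[
Q(I)=\frac1{1+P}\prod_\omega\frac1{1-q_\omega\,p(|I_\omega|)} .
\]
The function $Q$ is nondecreasing under inclusion. Start from $\Omega_0=\emptyset$,
and for $k=1,\dots,T+1$ let
\[
\Omega_k=\Omega_{k-1}\cup\{(k,I):I\text{ is a record on }\Omega_{k-1},\ Q(I)\le1\},
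\qquad q_{(k,I)}=Q(I).
\]
Let $\Omega=\Omega_{T+1}$. Give each $\omega\in\Omega$ a copy of the space of Step 1
with $q=q_\omega$, and let $\mathcal H$ be the tensor product of these spaces. Put
\[
N=\dim\mathcal H,\qquad\bu=\bigotimes_\omega\bo,\qquad
\m_I=\mu\bigotimes_\omega\bphi_{I_\omega}.
\]
Then $\|\bu\|=1$ and $\|\m_I\|^2=G^2Q(I)$.

For a node $\nu=(k,I)$ we have $I_\nu=\emptyset$, so the factor of $\m_I$ at $\nu$ is
$\bo$. Let $\h_{\nu,i}$ be $\m_I$ with that factor replaced by $\bv_i$, and let
$\h_\nu=\frac1n\sum_i\h_{\nu,i}$. Because $q_\nu=Q(I)$, we have
$\ip{\h_{\nu,i}}{\h_{\nu,j}}=G^2(1+\beta\mathbf 1_{i=j})$. Therefore
\begin{equation}\label{eq:moments}
\ip{\h_\nu}{\bu}=\mu,\qquad\|\h_\nu\|=G\sqrt{1+\beta/n}\le2G,\qquad
\frac1n\sum_i\|\h_{\nu,i}-\h_\nu\|^2\le X .
\end{equation}

\medskip\noindent\emph{Step 3: the problem.}
To break ties, give node $(k,I)$ the bonus
\[
b_{(k,I)}=\delta\,2^{-k}\gamma^{|I|},\qquad\gamma=2^{-T}\lambda_0,
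\]
and let $b_{\min}>0$ be the smallest bonus. For a linear isometry
$U:\mathcal H\to\R^d$, define
\[
f_\nu(\w)=\ip{U\h_\nu}{\w}+b_\nu\|\w\|,\qquad
L(\w)=\alpha\max\Big\{-(\mu-\delta)D,\ \max_{\nu\in\Omega}f_\nu(\w)\Big\},
\]
where $\alpha=G/(G\sqrt{1+\beta/n}+\delta)<1$. The starting point is $0$. By
\eqref{eq:moments}, $L$ is convex and $G$-Lipschitz, and it attains its minimum
$L_*=-\alpha(\mu-\delta)D$ at $-DU\bu$.

Order the nodes with $(1,\emptyset)$ first. Where $L(\w)=L_*$, the per-example
gradient is zero. Elsewhere, \emph{select} the first node $\nu$ that maximizes
$f_\nu(\w)$, and put
\[
\g(\w;i)=\alpha\big(U\h_{\nu,i}+b_\nu\w/\|\w\|\big),
\]
reading $\w/\|\w\|$ as $0$ at $\w=0$. By \eqref{eq:moments}, this satisfies
\eqref{eq:oracle} for every $U$.

During a run, let $J_\nu$ be the set of indices drawn so far in rounds in which $\nu$
was selected. Let $V=\operatorname{span}\{\h_{\nu,i}:\nu\in\Omega,\ i\in J_\nu\}$.

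\medskip\noindent\emph{Step 4: queries nearly lie in the observed span.}
This is a standard random rotation argument (compare \cite{ws}). Draw $U$ uniformly,
and condition on the optimizer's seed and on the stream of example indices. Let $Z$ be
the span of the previous queries and $UV$. For $t\le T+1$, let $\z_t$ be the
normalized component of $\w_t$ orthogonal to the current $Z$, or $0$ if there is none.
The nonzero $\z_t$ are orthonormal.

In round $t$, first reveal $U^\top\z_t$. With the earlier revelations this determines
$U^\top\w_t$, and hence $L(\w_t)$ and the selected node $\nu$, if any. Then reveal
$U\h_{\nu,i}$ for each drawn index $i$. These data determine everything that the
optimizer sees.

Given the revealed data, the law of $U$ is invariant under orthogonal maps of $\R^d$
that fix $Z$ pointwise. This holds initially, and both kinds of revelation preserve
it. The statistic $U^\top\z_t$ is unchanged by maps that fix $\z_t$. Conditioning an
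invariant law on the equivariant vector $U\h_{\nu,i}$ leaves it invariant under the
stabilizer of that vector.

Consequently, just before $U^\top\z_t$ is revealed, the conditional mean of
$\|U^\top\z\|^2$ is the same for all unit $\z\perp Z$. Sum over an orthonormal basis
of $Z^\perp$, and use $\|U\|_F^2=N$ and $\dim Z\le N+T$. This gives
$\E\|U^\top\z_t\|^2\le N/(d-N-T)$. Put $\epsilon=b_{\min}/(9G)<1/2$. By Markov's
inequality, the event
\[
\mathcal E=\Big\{\sum_{t\le T+1}\|U^\top\z_t\|^2\le\epsilon^2\Big\}
\]
has probability at least $1-(T+1)N/(\epsilon^2(d-N-T))$.

Work on $\mathcal E$ from now on. With $V$ as it stands before round $t$, write
$\w_t=U\y+\z$, where $\y\in V$ and $\z\in\operatorname{span}\{\z_1,\dots,\z_t\}$. Then
$\|U^\top\z\|\le\epsilon\|\z\|$ and $\|\w_t\|\ge\|\z-UU^\top\z\|\ge\|\z\|/2$. By
\eqref{eq:moments}, every node $\nu$ satisfies
\begin{equation}\label{eq:near}
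\big|f_\nu(\w_t)-\ip{\h_\nu}{\y}-b_\nu\|\w_t\|\big|
\le4G\epsilon\|\w_t\|=\tfrac49b_{\min}\|\w_t\| .
\end{equation}

\medskip\noindent\emph{Step 5: a batch of size $b$ makes progress at most $p(b)$.}
We show by induction that, before each round $t\le T$ and before the output
($t=T+1$),
\begin{enumerate}
\item[(a)] $J$ is a record on $\Omega_{t-1}$;
\item[(b)] if $\nu=(k,I)$ and $J_\nu\ne\emptyset$, then $I\subseteq J$;
\item[(c)] $1/Q(J)\ge1+P-\sum_{k<t}p(B_k)$.
\end{enumerate}
All three hold for $t=1$. Assume them for some $t\le T$. By (c) and the budget,
$Q(J)\le1$. Call a node $(k,I)$ \emph{safe} if $k\le t$ and $I\subseteq J$.

We claim that only a safe node can be selected in round $t$. If $\w_t=0$, the selected
node is $(1,\emptyset)$, which is safe. So let $\w_t\ne0$, and let $\nu=(k,I)$ be
unsafe. By (a) and (b), $J_\nu=\emptyset$.

Let $\Pi=\bigotimes_\omega\Pi_{J_\omega}$. By (b), $\Pi$ fixes $V$ pointwise. Since
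$J_\nu=\emptyset$ and $\Pi_\emptyset\bv_i=\bo$, we have $\Pi\h_\nu=\Pi\m_I$. Applying
\eqref{eq:projection} in every factor and expanding gives a convex combination
\[
\Pi\h_\nu=\sum_{I'\subseteq J}\pi_{I'}\m_{I'},\qquad
\pi_{I\cap J}\ge\lambda_0^{\,j},\quad\text{where }j=|I|-|I\cap J| .
\]
The bound on $\pi_{I\cap J}$ holds because at most $j$ factors have $\lambda\ne1$.
Each $I'\subseteq J$ is a record on $\Omega_{t-1}$ with $Q(I')\le1$, so $(t,I')$ is a
node. By (a) it has never been selected, so $\Pi\h_{(t,I')}=\m_{I'}$. Therefore
\begin{equation}\label{eq:average}
\ip{\h_\nu}{\y}=\sum_{I'}\pi_{I'}\ip{\h_{(t,I')}}{\y}\qquad(\y\in V).
\end{equation}
The same combination has a larger bonus:
\begin{equation}\label{eq:bonus}
\sum_{I'}\pi_{I'}b_{(t,I')}\ge2b_\nu .
\end{equation}
Indeed, if $j=0$ then $\pi_I=1$, and $k>t$ because $\nu$ is unsafe. If $j\ge1$, the
term $I'=I\cap J$ alone is at least
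\[
\lambda_0^{\,j}\,\delta\,2^{-t}\gamma^{|I|-j}=\delta\,2^{Tj-t}\gamma^{|I|}
\ge\delta\gamma^{|I|}\ge2b_\nu .
\]
Combining \eqref{eq:near}, \eqref{eq:average} and \eqref{eq:bonus},
\[
\sum_{I'}\pi_{I'}f_{(t,I')}(\w_t)-f_\nu(\w_t)
\ge\big(b_\nu-\tfrac89b_{\min}\big)\|\w_t\|>0 .
\]
So $\nu$ is not a maximizer, which proves the claim.

If no node is selected, $J$ is unchanged and (a)--(c) persist. If a safe node
$\nu=(k,I)$ is selected, then (a) and (b) persist, and $q_\nu=Q(I)\le Q(J)$. The new
record $J'$ differs from $J$ only by at most $B_t$ additional indices at $\nu$. By
\eqref{eq:submult},
\[
\frac1{Q(J')}\ge\frac{1-q_\nu\,p(B_t)}{Q(J)}\ge\frac1{Q(J)}-p(B_t).
\]
This proves (c) and completes the induction.

\medskip\noindent\emph{Step 6: the output.}
By (a), (c) and the budget, the final record $J$ is a record on $\Omega_T$ with
$Q(J)\le1$. So $\nu=(T+1,J)$ is a node. For $i\in J_\omega$, the factors of $\h_\nu$
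and $\h_{\omega,i}$ at $\omega$ are $\bphi_{J_\omega}$ and $\bv_i$, which are
orthogonal by \eqref{eq:factor}. Hence $\h_\nu\perp V$, and \eqref{eq:near} gives
$f_\nu(\w_{T+1})\ge0$. Thus on $\mathcal E$,
\[
L(\w_{T+1})-L_*\ge\alpha(\mu-\delta)D .
\]
The excess loss is nonnegative off $\mathcal E$. By Fubini's theorem, some fixed $U$
has expected excess loss at least $\Pr(\mathcal E)\,\alpha(\mu-\delta)D$. Neither $N$
nor $\epsilon$ depends on $d$, so $\Pr(\mathcal E)\to1$ as $d\to\infty$. Finally let
$n\to\infty$ and $\delta\to0$, so that $\alpha\to1$. The risk is at least
$\mu D=DG/\sqrt{1+P}$.
\end{proof}

\end{document}
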